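\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{On mean-field $GI/GI/1$ queues:\\ ergodicity and a Diophantine condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A mean-field $GI/GI/1$ queue is studied whose interarrival and service laws have exponential moments and load below one, but need not have densities. The interaction tilts these laws, with Lipschitz dependence on the current distribution of the state. If the interarrival time $T$ satisfies $\liminf_{\omega\to\infty}\omega^2\,\mathbb E(1-\cos\omega T)>0$, then under every sufficiently weak interaction all solutions converge to one equilibrium, and propagation of chaos is uniform in time. If this condition fails and the service time has a density, then there are arbitrarily weak interactions with solutions that do not converge. When $T$ takes two values, the condition says that their ratio is badly approximable.

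\medskip\noindent
keywords: $GI/GI/1$; mean-field; ergodicity; synchronisation; Diophantine condition

\noindent
MSC: 60K25; 60K35; 60K05; 90B22
\end{abstract}

\section{Introduction}

A mean-field model replaces a large ensemble of weakly interacting queues by one queue whose dynamics depend on its own distribution. Veretennikov \cite{V} constructed such an extension of $GI/GI/1$ for bounded continuous intensities, and proved uniqueness for bounded intensities that stay away from zero. The long-run behaviour and the passage from finite ensembles were not treated there. In applications, however, one computes the equilibrium of the limiting queue and takes it for the long-run state of the ensemble. The present paper asks for which interarrival laws this step is justified under all weak interactions.

Without interaction the answer is classical. A queue with load below one converges if its interarrival law is non-arithmetic, that is, not concentrated on any $d\mathbb Z$; see \cite{As}. With interaction, the closest general results \cite{Bu}, \cite{Mo} rest on a Doeblin-type minorisation, and those for nonlinear renewal equations \cite{CY}, \cite{MW} require firing rates. They do not cover a source whose timer takes finitely many values, since its laws from different initial phases typically remain mutually singular. Yet timer-driven sources are known to synchronise under weak coupling \cite{FJ}. Oscillations of a different origin, in multiclass networks at high load, were found in \cite{RSV}.

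We show that the non-arithmetic condition has to be replaced by
\begin{equation}\label{D}
\liminf_{\omega\to\infty}\ \omega^2\psi(\omega)>0,\qquad
\psi(\omega):=\mathbb E(1-\cos\omega T),
\end{equation}
where $T$ is the interarrival time. Suppose that both laws have exponential moments, the load is below one, and the service law has a density. Then \eqref{D} is \emph{necessary and sufficient} for convergence of all solutions under all sufficiently weak interactions of the class (A2)--(A3) below. Sufficiency does not need the density. For example, a queue with interarrival times $1$ and $\sqrt2$ has this property, while a queue with interarrival times $1$ and $e$ does not. The equilibrium is unique in both cases.

The exponent in \eqref{D} has a heuristic explanation. A wave of frequency $\omega$ in the arrival flow decays at a rate of order $\psi(\omega)$. It shows in the queue-length distribution with a factor $1/\omega$, and an interaction of strength $\epsilon$ feeds it back with a factor $\epsilon\sqrt{\psi(\omega)}$. The gain of this loop is $\epsilon/(\omega\sqrt{\psi(\omega)})$.

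The difficulty is to prove convergence for the nonlinear system, from singular initial laws, with no loss in this gain. For two-point laws there is no room for any loss. As in \cite{V}, we compare solutions by a change of measure. We combine this with an entropy inequality for the renewal equation, in the spirit of \cite{MMP}, and with an inequality on the circle related to the large sieve \cite{Mont}. Conditions like \eqref{D} are known to govern rates in \emph{linear} renewal theory \cite{Ca}, \cite{Bo} and for random walks on the circle \cite{Su}, \cite{BB}; in fact \eqref{D} is condition (iii) of \cite[Lemma 2.13]{Bo} with $l=2$. Here it decides whether there is convergence at all.

Intensities presuppose densities, so our model differs from that of \cite{V}: the mean field is read when a new interarrival or service time is chosen. Heavy tails and rates of convergence are not treated.

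The Main section has four subsections, each with one theorem and its proof. They concern existence, convergence, non-convergence and finite ensembles. Appendix 1 contains estimates for busy cycles, and Appendix 2 the inequality on the circle.

\section{Main section}

As in \cite{V}, the state is $X=(k,x,y)$. Here $k$ is the number of customers, $x$ is the time since the last arrival, and $y$ is the age of the current service, with $y=0$ if $k=0$. The state space $\cal X$ carries the $\ell^1$ distance. A \emph{test function} is a $1$-Lipschitz function $f$ on $\cal X$ with $|f|\le1$, and
\[
\|\mu-\mu'\|:=\sup_f|\mu(f)-\mu'(f)|
\]
over test functions. This complete metric induces weak convergence and dominates the total variation distance between the laws of $k$. The \emph{full state} $Z$ consists of $X$ and the residual times of the running clocks, which are positive. The \emph{initial law} $\pi$ is the law of $Z_0$. A family of laws is called tight if all coordinates are uniformly bounded in probability.

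An arrival sends $(k,x,y)$ to $(k+1,0,y)$, and a departure sends it to $(k-1,x,0)$. In a tie both moves are made. Paths are right-continuous. Let $F,G$ be probability laws on $(0,\infty)$, and let $T,S$ be independent with these laws. An \emph{environment} is a Borel family $\theta=(\theta_t)$ of probability laws on $\cal X$. After an arrival at time $t$, and at the start of a service at time $t$, the new duration is drawn from
\[
\Lambda^+[X_t,\theta_t](a)\,F(da)\qquad\mbox{and}\qquad \Lambda^-[X_t,\theta_t](a)\,G(da),
\]
respectively. These \emph{draws} are numbered chronologically, with the interarrival time first in a tie. Note that $X_t$ is determined by $Z_0$ and the draws made strictly before $t$. A \emph{solution} is a process whose environment is its own family of marginals $\mu_t={\cal L}(X_t)$.

\medskip
{\bf The assumptions}:
\begin{itemize}
\item[(A1)] $\mathbb ES<\mathbb ET$, and $\mathbb Ee^{c(T+S)}<\infty$ for some $c>0$.
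\item[(A2)] The functions $\Lambda^\pm[X,\mu](a)$ are jointly Borel, are probability densities in $a$ with respect to $F$ and $G$ respectively, and satisfy $|\Lambda^\pm-1|\le\epsilon\le1/2$.
\item[(A3)] In $L^2(F)$ and $L^2(G)$ respectively,
\[
\|\Lambda^\pm[X,\mu]-\Lambda^\pm[X,\mu']\|_{L^2}\le\epsilon\|\mu-\mu'\|.
\]
\item[(A4)] The law $F$ satisfies \eqref{D}.
\end{itemize}

A pair $\Lambda^\pm$ satisfying (A2)--(A3) is an \emph{interaction of strength $\epsilon$}. An example is $\int\lambda^\pm(X,Y,a)\mu(dY)$, where the densities $\lambda^\pm$ are within $\epsilon$ of $1$ and $\epsilon$-Lipschitz in $Y$. It describes a queue that probes a random peer before setting its clock.

By the Riemann--Lebesgue lemma, (A4) holds if $F$ has an absolutely continuous component. Now let $F$ consist of two atoms, at $1$ and $\vartheta$, and let $|\cdot|_{\mathbb Z}$ be the distance to $\mathbb Z$. Then $\psi(2\pi x)\asymp|x|_{\mathbb Z}^2+|\vartheta x|_{\mathbb Z}^2$. Rounding $x$ to an integer $q$ shows that (A4) is equivalent to $\liminf q|q\vartheta|_{\mathbb Z}>0$, which is the definition of a badly approximable number. With three or more atoms, the same rounding and the Borel--Cantelli lemma give (A4) for Lebesgue almost every choice of their positions.

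\medskip
A \emph{regeneration} is a time $t>0$ with $X_t=(1,0,0)$. The first one is denoted by $\sigma$. Let $P_s^\theta$ be the law of the cycle between a regeneration at time $s$ and the next one, with time counted from $s$. For a constant environment $\mu$ we write $P^\mu$. The symbols $\mathbb P,\mathbb E$ refer to the queue with $\Lambda^\pm\equiv1$. If $T_i,S_i$ are the successive durations and $A_n=T_1+\dots+T_n$, then the number of customers, the length and the busy period of the cycle are
\[
\nu=\min\{n\ge1:A_n\ge S_1+\dots+S_n\},\qquad \tau=A_\nu,\qquad B=S_1+\dots+S_\nu .
\]
We write $\chi^2(P|P')=\int(dP/dP'-1)^2dP'$. Unless stated otherwise, positive constants $C,c$, and the meaning of ``$\epsilon$ small enough'', depend only on $F$ and $G$. The following lemma is proved in Appendix 1.

\begin{lemma}\label{cyc}
Let (A1)--(A3) hold with $\epsilon$ small enough. There are $\kappa>0$, $0<a_0<a_1$ and a measure $V$ on $[0,\infty)$ with $\int e^{2\kappa b}V(db)<\infty$, depending only on $F,G$, with the following properties.
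\begin{itemize}
\item[(a)] $E_s^\theta e^{2\kappa\tau}\le C$ and $P^\theta_s(a_0\le\tau\le a_1)\ge c$. The mean number of regenerations in a unit interval is at most $C$. If $\pi$ ranges over a tight family, the laws of $\sigma$ and $Z_t$ are tight uniformly in $t$ and $\theta$. This part also holds for random environments that do not anticipate the draws.
\item[(b)] $\chi^2(P_s^\theta|P_s^{\theta'})\le C\epsilon^2\int\|\theta_{s+b}-\theta'_{s+b}\|^2V(db)$.
\item[(c)] For a test function $f$, the function $J(b)=E_s^\theta[f(X_b);b<\tau]$ satisfies $|dJ|\le2V$ on $(0,\infty)$.
\item[(d)] $E^\mu(1-\cos\omega\tau)\ge c\,\psi(\omega)$ for all $\mu$ and $\omega$.
\end{itemize}
\end{lemma}

\subsection{Existence}

\begin{theorem}\label{th1}
Let (A2)--(A3) hold. For every initial law there is a solution, unique in distribution, and $\|\mu_t-\mu'_t\|\le C(t)\|\pi-\pi'\|_{TV}$ for two initial laws. If also (A1) holds and $\epsilon$ is small enough, then there is exactly one stationary solution.
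\end{theorem}

{\em Proof of Theorem \ref{th1}}. In any environment, the law of the first $i$ draws has a density between $(1-\epsilon)^i$ and $(1+\epsilon)^i$ with respect to $\mathbb P$. Let $t_i$ be the epoch of the $i$th draw. The mean measure of these epochs is at most
\[
{\cal N}(dt)=\sum_i(1+\epsilon)^i\,\mathbb P(t_i\in dt).
\]
If $t_i\le t$, then the first $\lceil i/2\rceil-1$ durations of one kind have sum at most $t$. Since durations are positive, Chernoff's bound shows that this probability decays faster than any exponential in $i$. Thus ${\cal N}[0,t]\le C(t)$ for all $\pi$.

Couple maximally the draws in two environments until they first disagree. By (A3),
\[
\|{\cal L}(X_t^{\pi,\theta})-{\cal L}(X_t^{\pi',\theta'})\|\le\|\pi-\pi'\|_{TV}+\int_{(0,t)}\|\theta_s-\theta'_s\|\,{\cal N}(ds).
\]
The interval is open, so the $n$th iterate of this integral operator has norm at most $C(t)^n/n!$, even when $\cal N$ has atoms. Picard iteration and Gronwall's inequality prove the first assertion.

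In a constant environment $\mu$ the queue is regenerative. It has a unique stationary version \cite[Ch.~VI]{As}, whose marginal is
\[
\Pi(\mu)(f)=\frac1{E^\mu\tau}E^\mu\int_0^\tau f(X_b)\,db .
\]
Lemma \ref{cyc}(a),(b) and the Cauchy--Schwarz inequality give $\|\Pi(\mu)-\Pi(\mu')\|\le C\epsilon\|\mu-\mu'\|$. So $\Pi$ has a unique fixed point for small $\epsilon$. Theorem \ref{th1} is proved.

\medskip
We denote this fixed point by $\mu^*$ and put $P^*=P^{\mu^*}$. The law of $\tau$ under $P^*$ is $\Gamma$, and $u_*=1/E^*\tau$.

\subsection{Convergence}

\begin{theorem}\label{th2}
Let (A1) and (A4) hold. There is $\epsilon_0=\epsilon_0(F,G)>0$ such that, for every interaction of strength $\epsilon\le\epsilon_0$ and every initial law,
\[
\|\mu_t-\mu^*\|\to0,\qquad t\to\infty .
\]
The convergence is uniform over tight families of initial laws.
\end{theorem}

{\em Proof of Theorem \ref{th2}}. {\bf 1. Reduction to the flow of regenerations.}
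Let $U$ be the mean measure of the regenerations of a solution, regarded as a measure on $\mathbb R$, and let $P_s$ be its cycle laws. Put
\[
\Delta_b(t)=U(t-b,t]-u_*b,\qquad Q(t)=\int_0^1\Delta_b(t)^2db,\qquad h(s)^2=\chi^2(P_s|P^*).
\]
For a test function $f$,
\[
\mu_t(f)=E[f(X_t);\sigma>t]+\int_{s\le t}E_s[f(X_{t-s});t-s<\tau]\,U(ds).
\]
Discard the first term and replace $E_s$ by $E^*$. By the Cauchy--Schwarz inequality the error is at most
\[
R(t):=P(\sigma>t)+C\int_{s\le t}h(s)e^{-\kappa(t-s)}U(ds).
\]
With $J(b)=E^*[f(X_b);b<\tau]$ we have $\mu^*(f)=u_*\int_0^\infty J(b)\,db$. Fubini's theorem gives
\[
\int_{s\le t}J(t-s)U(ds)-\mu^*(f)=-\int_{(0,\infty)}\Delta_b(t)\,dJ(b).
\]
Using Lemma \ref{cyc}(c), and then taking $f\equiv1$, we obtain
\begin{align}
\|\mu_t-\mu^*\|&\le2\int|\Delta_b(t)|\,V(db)+R(t),\label{obs}\\
\Big|\int\Delta_b(t)\,\Gamma(db)\Big|&\le R(t).\label{mass}
\end{align}
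Inequality \eqref{mass} also holds for $t<0$, where both sides equal $1$.

We estimate these quantities on a window of length $L\ge\max(1,4/\kappa)$ around a time $t_0$, using the weights
\[
w(t)=w_L(t)=\frac1{\cosh((t-t_0)/L)},\qquad
\beta(t)=\beta_L(t)=w(t)\min\Big(1,\frac{1+|t-t_0|}L\Big).
\]
They satisfy
\begin{equation}\label{wt}
|w'|\le\beta/L,\qquad w(t+b)\le e^{|b|/L}w(t),\qquad \beta(t+b)\le(1+|b|)e^{|b|/L}\beta(t).
\end{equation}
Since $U$ may be singular, we smooth it at a scale $0<\delta\le\delta_0:=\min(a_0,1)/2$:
\[
u(t)=\delta^{-1}U(t-\delta,t],\qquad g=\sqrt{u+u_*}.
\]
The two main quantities, both finite, are
\[
H=\int wh^2\,dU,\qquad D=\iint w(t)\big(g(t+b)-g(t)\big)^2\,\Gamma(db)\,dt .
\]
The first measures the perturbation of the cycles. The second measures how far the flow is from being invariant under a shift by one cycle.

Below, $o(1)$ refers to $t_0\to\infty$ with $L,\delta$ fixed, uniformly over a tight family of initial laws. The constants $C$ do not depend on $L,\delta,t_0$. Put $M(dt)=dt+U(dt)$. This measure has bounded mass on unit intervals, so the Cauchy--Schwarz inequality and \eqref{wt} give
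\begin{equation}\label{Rb}
\int w(t)R(t+b)^2M(dt)\le Ce^{\kappa b}\big(H+o(1)\big),\qquad b\ge0 .
\end{equation}

{\bf 2. An entropy inequality.} We claim that
\begin{equation}\label{ent}
D\le CH+\frac C{\delta^2L}\int\beta Q\,dt+o(1).
\end{equation}
Let $\xi(s,\cdot)$ be the density, with respect to $\Gamma$, of the law of $\tau$ under $P_s$. Then $\int(\xi(s,b)-1)^2\Gamma(db)\le h(s)^2$. Set
\[
v(t,b)=u_*+\delta^{-1}\int_{(t-\delta,t]}\xi(s,b)U(ds),\qquad f_\sigma(t)=\delta^{-1}P(t-\delta<\sigma\le t).
\]
Every regeneration starts a cycle, and every one but the first ends a cycle. Hence
\begin{equation}\label{marg}
\int v(t,b)\Gamma(db)=g(t)^2,\qquad \int v(t-b,b)\Gamma(db)=g(t)^2-f_\sigma(t).
\end{equation}
Abbreviate $v=v(t,b)$, $p=g(t)^2$, $q=g(t+b)^2$, and let $\iint$ denote integration against $\Gamma(db)\,dt$. By the Cauchy--Schwarz inequality, $(v-p)^2/p\le\delta^{-1}\int_{(t-\delta,t]}(\xi-1)^2dU$. Therefore
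\begin{equation}\label{vp}
\iint w(t)\frac{(v-p)^2}p\le CH .
\end{equation}

Put $\ell=\log(g^2/2u_*)$ and $\bar u=u-u_*=g^2-2u_*$. Both functions are bounded for fixed $\delta$. Define
\[
\Phi=v\ell(t)-\bar u(t),\qquad \Phi'=v\ell(t+b)-\bar u(t+b).
\]
The function $\eta(v|p)=v\log(v/p)-v+p$ lies between $(\sqrt v-\sqrt p)^2$ and $(v-p)^2/p$. Consequently
\begin{equation}\label{pt}
\Phi-\Phi'=\eta(v|q)-\eta(v|p)\ge\tfrac12(\sqrt p-\sqrt q)^2-2\frac{(v-p)^2}p .
\end{equation}
On the other hand, \eqref{marg} gives
\[
\iint w(t)\Phi-\iint w(t+b)\Phi'=\int wf_\sigma\ell\,dt=o(1).
\]
Write $\tilde w=|w(t+b)-w(t)|$. By \eqref{vp} and \eqref{pt},
\begin{equation}\label{D1}
D\le CH+2\iint\tilde w\,|\Phi'|+o(1).
\end{equation}

To bound the last integral, decompose
\[
\Phi'=(v-p)\ell(t+b)+(p-q)\ell(t+b)+\eta(q|2u_*),
\]
and let $Y=\bar u(t)^2+\bar u(t+b)^2$. Since $g^2\ge u_*$, we have $|\ell|\le C\min(|\bar u|,|\bar u|^{1/2})$. So the last two terms are at most $CY$ in modulus, and also $p\,\ell(t+b)^2\le CY$. As $\tilde w\le e^{b/L}w(t)$, it follows that
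\[
\tilde w|\Phi'|\le w(t)\frac{(v-p)^2}p+Ce^{b/L}\tilde wY .
\]
By \eqref{wt}, $e^{b/L}\tilde w\le CL^{-1}e^{\kappa b}\min(\beta(t),\beta(t+b))$. Thus the integral in \eqref{D1} is at most $CH+CL^{-1}\int\beta\bar u^2dt$. Finally,
\[
\delta\bar u(t)=\Delta_{\delta+b}(t)-\Delta_b(t-\delta).
\]
Squaring and averaging over $0<b<1/2$ gives $\delta^2\bar u(t)^2\le4Q(t)+4Q(t-\delta)$. This proves \eqref{ent}.

\medskip
{\bf 3. From approximate invariance to equidistribution.} This is the only step that uses (A4). We claim that, for $b,b'\ge0$,
\begin{equation}\label{disc}
\int w(t)\Delta_b(t+b')^2M(dt)\le Ce^{\kappa(b+b')}\big(D+H+\delta^2L+o(1)\big).
\end{equation}
Since $\Gamma[a_0,a_1]\ge c$, there is $a\in[a_0,a_1]$ with
\[
\int w(t)(g(t+a)-g(t))^2dt\le CD.
\]
Cut the line into blocks ${\cal I}_j=(ja,(j+1)a]$ and put $w_j=w(ja)$. Let $g_j$ be the $a$-periodic function that equals $g$ on ${\cal I}_j$. For $a$-periodic functions write
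\[
|f|_2^2=\int_0^af^2dt,\qquad {\cal E}(f)=\int|f(\cdot+b)-f|_2^2\,\Gamma(db).
\]
Then $|g_j|_2\le C$, and $d_j=|g_{j+1}-g_j|_2$ satisfies $\sum w_jd_j^2\le CD$. By the triangle inequality,
\[
|g_j(\cdot+b)-g_j|_2\le\|g(\cdot+b)-g\|_{L^2({\cal I}_j)}+2\sum_{0\le i\le b/a}d_{j+i}.
\]
Square this, multiply by $w_j$, sum over $j$ and integrate against $\Gamma$. For $r_j^2:=\delta^2+d_j^2+{\cal E}(g_j)$ we get
\begin{equation}\label{rj}
\sum_jw_jr_j^2\le C(D+\delta^2L).
\end{equation}

Let $c_j$ be the mean value of $g_j^2-u_*$. Fix $j,b,b'$, and put $n=\lceil(b+b')/a\rceil+2$ and $r=\sum_{|i-j|\le n}r_i$. We show that
\begin{equation}\label{loc}
\int_{{\cal I}_j}\big(U(t+b'-b,t+b']-c_jb\big)^2M(dt)\le Cn^2r^2 .
\end{equation}
The left side is always at most $Cn^2$, so we may assume $r\le a_0$.

Under (A4) the function $\psi$ has no positive zero, since all multiples of a zero are zeros. By continuity and Lemma \ref{cyc}(d),
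\[
E^*(1-\cos\omega\tau)\ge c\,\omega^{-2},\qquad|\omega|\ge2\pi/a_1.
\]
Hence Lemma \ref{circ} of Appendix 2 applies, with this $r$, to every $g_i$ with $|i-j|\le n$. For any interval $I$ we have $U(I)\le\int_{I+[0,\delta]}u\,dt$, and $\delta\le r$. The lemma therefore gives
\begin{equation}\label{reg}
U(I)\le Cr\qquad\mbox{if }|I|\le r\mbox{ and }I+[0,\delta]\subset\textstyle\bigcup_{|i-j|\le n}{\cal I}_i .
\end{equation}
The numbers $U(t',t'']$ and $\int_{t'}^{t''}u\,dt$ differ by at most $U(t'-\delta,t']+U(t''-\delta,t'']$. Also $\int_{{\cal I}_i}|g^2-g_j^2|\,dt\le Cr$ for $|i-j|\le n$. So, uniformly in $t\in{\cal I}_j$,
\[
U(t+b'-b,t+b']-c_jb=\Psi(t+b')-\Psi(t+b'-b)+O(nr),
\]
where $\Psi$ is the periodic primitive of $g_j^2-u_*-c_j$ with mean zero.

By Lemma \ref{circ}, $|\Psi|_2\le Cr$, and $\Psi$ oscillates by at most $Cr$ on intervals of length $r$. Divide ${\cal I}_j$ into intervals $I$ with lengths in $[r/2,r]$. By \eqref{reg}, $M(I)\le C|I|$. For any shift $b''$, then,
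\[
\int_I\Psi(t+b'')^2M(dt)\le C\int_I\big(\Psi(t+b'')^2+r^2\big)dt .
\]
Summing over $I$ proves \eqref{loc}.

Multiply \eqref{loc} by $w_j$ and sum over $j$. By \eqref{rj}, the result is at most
\[
Cn^4e^{na/L}(D+\delta^2L)\le Ce^{\kappa(b+b')}(D+\delta^2L).
\]
It remains to replace $c_j$ by $u_*$. For $t\in{\cal I}_j$,
\[
(c_j-u_*)E^*\tau=\int\Delta_b(t)\Gamma(db)-\int\big(U(t-b,t]-c_jb\big)\Gamma(db).
\]
Hence \eqref{mass}, \eqref{Rb} and the bound just obtained yield
\[
\sum_j w_j(c_j-u_*)^2\le C(D+H+\delta^2L)+o(1).
\]
This proves \eqref{disc}.

\medskip
{\bf 4. Conclusion.} Insert \eqref{obs} into Lemma \ref{cyc}(b), and use \eqref{Rb} and \eqref{disc}:
\[
H\le C\epsilon^2\int V(db')\int w(t)\|\mu_{t+b'}-\mu^*\|^2U(dt)\le C\epsilon^2(D+H+\delta^2L)+o(1).
\]
Now substitute \eqref{ent} for $D$. If $\epsilon_0$ is small, the term with $H$ on the right is absorbed by the left side. This bounds $H$, then $D$ by \eqref{ent}, and then $\int wQ\,dt$ by \eqref{disc}. Write $\delta^2=z/L$ and
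\[
\Sigma_L=\int w_LQ\,dt+\int w_Lh^2dU .
\]
We have obtained, with a constant $C_1\ge1$,
\begin{equation}\label{main}
\Sigma_L\le C_1z+\frac{C_1}z\int\beta_LQ\,dt+o(1),\qquad 0<z\le\delta_0^2L .
\end{equation}

We use \eqref{main} twice. First take $z=2C_1$, which is allowed for all $L$ at least some $L_1$. Since $\beta_L\le w_L$, this gives $\Sigma_L\le4C_1^2+o(1)$, a bound that does not grow with $L$.

Next, sum over the scales $L=2^iL_1$, $0\le i<m$. Put $L'=2^mL_1$ and $x=1+|t-t_0|$. For these scales,
\[
\beta_L(t)\le C\,\frac xL\,e^{-x/2L}\,w_{L'}(t),
\]
so $\sum_L\beta_L\le Cw_{L'}$ with $C$ independent of $m$. As $\Sigma_L$ increases with $L$, inequality \eqref{main} with $z=m^{-1/2}$ gives
\[
m\Sigma_{L_1}\le C_1\sqrt m+C\sqrt m\,\Sigma_{L'}+o(1)\le C\sqrt m+o(1).
\]
Since $m$ is arbitrary, $\Sigma_{L_1}\to0$ as $t_0\to\infty$.

In particular $R(t_0)\to0$ and $\int_{t_0-1}^{t_0+1}Q\,dt\to0$. Suppose that $|\Delta_b(t_0)|\ge\gamma>0$ for some $b\le1/2$. Move each endpoint of $(t_0-b,t_0]$ by at most $\gamma'=\min(\gamma/4u_*,1/4)$, outwards if $\Delta_b(t_0)>0$ and inwards otherwise. Since $U\ge0$, the discrepancy stays at least $\gamma/2$ in modulus. This forces $\int_{t_0-1}^{t_0+1}Q\,dt\ge(\gamma\gamma'/2)^2$.

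Hence $\Delta_b(t_0)\to0$ for $b\le1/2$, and for all $b$ by additivity. As $|\Delta_b|\le C(1+b)$, dominated convergence applies in \eqref{obs}. All limits were uniform over tight families. Theorem \ref{th2} is proved.

\subsection{Non-convergence}

\begin{theorem}\label{th3}
Let (A1) hold, let $G$ have a density, and let (A4) fail. For every $\epsilon\in(0,1/2]$ there are an interaction of strength $\epsilon$ and an initial law such that $\mu_t(k=0)$ has no limit as $t\to\infty$. The interaction depends on $X$ only through $k$, and on $\mu$ only through $\mu(k=0)$. If $F$ is non-arithmetic, such initial laws form a residual set for the total variation metric.
\end{theorem}

{\em Proof of Theorem \ref{th3}}. If $F$ is concentrated on $d\mathbb Z$, take $\Lambda^\pm\equiv1$ and start from an empty queue with the first arrival at time $d$. Departure epochs have no atoms, so $\mu_t(k=0)$ drops by $U\{jd\}$ at $t=jd$. These drops have Ces\`aro limit $d/\mathbb E\tau>0$, so there is no convergence. From now on $F$ is non-arithmetic. We may assume that $\epsilon$ is small, and we keep it fixed.

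\medskip
{\bf 1. The interaction.} Hats denote Laplace transforms, so that $\hat F(s)=\mathbb Ee^{-sT}$. Let $\omega\to\infty$ along a sequence with $\omega^2\psi(\omega)\to0$, and write $\psi=\psi(\omega)>0$.

The function $\mathbb E\sin\omega T$ is $O(\sqrt\psi)$ at these points and has derivative $\mathbb ET+o(1)$ near them. Also $\sqrt{\psi(\cdot)}$ is Lipschitz. After moving each $\omega$ by $O(\sqrt\psi)$, we may therefore assume that $\hat F(i\omega)=1-\psi$ is real. The variances of $\cos\omega T$ and $\sin\omega T$ then add up to $1-(1-\psi)^2\ge\psi$. Take the one with the larger variance, centre it and rescale it. This gives a bounded function $\phi$ with
\[
\mathbb E\phi(T)=0,\qquad\|\phi\|_{L^2(F)}=\epsilon,\qquad
\epsilon\sqrt{\psi/2}\le|\hat F_\phi(i\omega)|\le\epsilon\sqrt{2\psi},
\]
where $F_\phi(da)=\phi(a)F(da)$. Define
\begin{align*}
\Lambda^-[X,\mu](a)&=1\pm\tfrac\epsilon2(\sin\omega a-\mathbb E\sin\omega S),\\
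\Lambda^+[X,\mu](a)&=1+1(k=1)\,\phi(a)\,{\rm cl}\big(\mu(k=0)-p_0\big).
\end{align*}
Here ${\rm cl}$ is truncation to $[-z_0,z_0]$, with $z_0=\epsilon/\sup|\phi|$. The number $p_0$ is the stationary idle probability of the ordinary queue with laws $F$ and $\Lambda^-G$. The sign in $\Lambda^-$ and the sign of $\phi$ will be chosen below. Assumptions (A2)--(A3) hold, and $P^*$ is the cycle law of that ordinary queue.

For a solution, put $z(t)=\mu_t(k=0)-p_0$ and $W={\rm cl}(z)U$. Its cycle laws are $P_s=(1+{\rm cl}(z(s))\phi(T_1))P^*$. Let
\[
\Gamma_\phi(db)=E^*[\phi(T_1);\tau\in db],\quad J(b)=P^*(B\le b<\tau),\quad J_\phi(b)=E^*[\phi(T_1);B\le b<\tau],
\]
and let ${\cal U}=\sum_{n\ge0}\Gamma^{*n}$. Then
\begin{equation}\label{sys}
U={\cal U}*\big({\cal L}(\sigma)+\Gamma_\phi*W\big),\qquad
z+p_0=P(\sigma>\cdot\,,\,k_\cdot=0)+J*U+J_\phi*W .
\end{equation}
So the response of $z$ to $W$ is convolution with
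\[
K=J*{\cal U}*\Gamma_\phi+J_\phi .
\]

{\bf 2. An unstable root.} We show that, for large $\omega$ and suitable signs,
\begin{equation}\label{root}
u_*\hat K(s_0)=1\quad\mbox{for some $s_0$ with }{\rm Re}\,s_0>0 .
\end{equation}
Let $s=i\omega+\zeta$ with ${\rm Re}\,\zeta>0$ and $\zeta=O(\sqrt\psi/\omega)$. Then $e^{-sT}\to1$ in probability. Limits below may be taken under the expectation, since $P^*\le e^{\kappa\nu}\mathbb P$ by Appendix 1. Take expectations in
\[
e^{-s\tau}-1=\sum_{j\ge1}1(\nu\ge j)\,e^{-sA_{j-1}}(e^{-sT_j}-1),
\]
first as it stands and then after multiplying by $\phi(T_1)$. This gives
\[
1-\hat\Gamma=(1-\hat F)(E^*\nu+o(1)),\qquad \hat\Gamma_\phi=\hat F_\phi+O(|1-\hat F|).
\]
Further, $\hat J_\phi=O(1/\omega)$ and $\hat J=(E^*e^{-sB}-\hat\Gamma)/s$, where
\[
E^*e^{-sB}=\sum_{n\ge1}\mathbb E\Big[1(\nu=n)\prod_{j\le n}e^{-sS_j}\Lambda^-(S_j)\Big].
\]
Expand the sines into exponentials. Since $G$ has a density, the Riemann--Lebesgue lemma in $\mathbb R^n$ removes every term except the non-oscillating one. Hence
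\[
E^*e^{-sB}\to q_\pm:=\mathbb E(\mp i\epsilon/4)^\nu .
\]
For small $\epsilon$ these conjugate numbers are not real, because $\mathbb P(\nu=1)>0$. Put
\[
\zeta_0=\frac{u_*(q_\pm-1)\hat F_\phi(i\omega)}{i\omega\,E^*\nu\;\mathbb ET}.
\]
The numbers $q_+-1$ and $q_--1$ are linearly independent over $\mathbb R$. So for each $\omega$ the two signs can be chosen with ${\rm Re}\,\zeta_0\ge c_\epsilon|\zeta_0|$, where $c_\epsilon>0$ does not depend on $\omega$. Moreover $|\zeta_0|\asymp\sqrt\psi/\omega$, and therefore $\psi=o(|\zeta_0|)$.

Now $1-\hat F(s)=\psi+\zeta(\mathbb ET+o(1))$ and $\hat F_\phi(s)=\hat F_\phi(i\omega)+O(|\zeta|)$. Combining these estimates, we get
\[
(1-\hat F(s))(1-u_*\hat K(s))=(\zeta-\zeta_0)\,\mathbb ET+o(|\zeta_0|)
\]
uniformly on the disc $|\zeta-\zeta_0|\le\frac12{\rm Re}\,\zeta_0$. Rouch\'e's theorem gives a zero in this disc. Since $|\hat F|<1$ there, \eqref{root} follows. We fix such an interaction, and let constants depend on it from now on.

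\medskip
{\bf 3. The flow is flat when $z$ is small.} Given $\gamma>0$, there is $\gamma_1\in(0,\min(\gamma,z_0)]$ with the following property. For every $\pi$ and $n$ there is $t_1>n$ such that, in any environment with $|z|\le\gamma_1$ on $[n,\infty)$, the queue started from $\pi$ satisfies
\begin{equation}\label{flat}
\big|U(I)-u_*|I|\big|\le\gamma\quad\mbox{for all intervals }I\subset[t_1,\infty),\ |I|\le1 .
\end{equation}

Indeed, let $I\subset[t,t+1]$ with $t-L\ge n$, and set the tilt ${\rm cl}(z)$ to zero after time $t-L$. By \eqref{sys}, this changes $U(I)$ by at most $C(L+1)\gamma_1$. The regenerations after $t-L$ now form a renewal process with step law $\Gamma$. Its delay exceeds $L/2$ with probability at most $P(\sigma>t-L)+Ce^{-\kappa L}$. By Lemma \ref{cyc}(d), $\Gamma$ is non-arithmetic. Blackwell's theorem \cite[Ch.~V]{As} then says that ${\cal U}(t+I')\to u_*|I'|$ as $t\to\infty$, and by monotonicity this is uniform over intervals $I'\subset[0,1]$. It remains to choose $L$, then $\gamma_1$, then $t_1$.

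The same comparison applies if $z(t)\to z_\infty$ along a solution, with the tilt frozen at ${\rm cl}(z_\infty)$ instead of zero. Together with \eqref{obs} for the frozen cycle law, it shows that $\mu_t$ converges to the stationary marginal of the frozen queue. This limit is a fixed point of $\Pi$, so $z_\infty=0$. Thus zero is the only possible limit of $z$.

\medskip
{\bf 4. Generic solutions do not converge.} By Theorem \ref{th1}, the sets
\[
{\cal C}_n=\{\pi:\ |z(t)|\le\gamma_1\mbox{ for all }t\ge n\}
\]
are closed in total variation. We show that, if $\gamma$ is small enough, they all have empty interior. Baire's theorem and Step 3 then finish the proof.

Suppose that $\pi$ is interior to ${\cal C}_n$, and take $t_1$ from Step 3. Let $\pi_t$ be the initial law of an empty queue with $x=0$ and first arrival at time $t$. For small $p\in(0,\gamma)$, both
\[
\pi'=(1-p)\pi+p\pi_{t_1}\qquad\mbox{and}\qquad\pi''=(1-p)\pi+p\pi_{t_1+1}
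\]
belong to ${\cal C}_n$. The marginals of the two solutions coincide before $t_1$. In a given environment $U$ is linear in the initial law, so $U'$ satisfies \eqref{flat} with $C\gamma$ in place of $\gamma$.

Move the origin of time to $t_1$, and denote differences by dots, as in $\dot z=z'-z''$. Truncation is inactive after $t_1$, so
\[
\dot W=u_*\dot z\,dt+\big[z''\dot U+\dot z\,(U'-u_*dt)\big].
\]
Let ${\cal R}(t)$ be the mass that the measure in brackets gives to $[0,t]$. By \eqref{sys},
\begin{equation}\label{diff}
\dot z=pg_0+K*\dot W=pg_0+u_*K*\dot z+dK*{\cal R},
\end{equation}
where $g_0(t)=(J*{\cal U})(t)-(J*{\cal U})(t-1)-1_{[0,1)}(t)$. All functions here are extended by zero to negative times. A direct computation gives
\[
\hat g_0(s)=\frac{(1-e^{-s})(E^*e^{-sB}-1)}{s(1-\hat\Gamma(s))}\ne0,\qquad{\rm Re}\,s>0 .
\]

The zeros of $1-u_*\hat K$ in the right half-plane are isolated. Fix $\alpha\in(0,{\rm Re}\,s_0)$ such that none lies on the line ${\rm Re}\,s=\alpha$. For a measure $m$ write $|m|_\alpha=\int e^{-\alpha t}|m|(dt)$, and identify functions with densities. The norms of $g_0,dg_0,K,dK$ and $\cal U$ are finite.

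Wiener's lemma \cite[Ch.~2, \S4]{GLS} states that $f\mapsto f-k*f$ is boundedly invertible on $L^1(\mathbb R)$ if $k\in L^1(\mathbb R)$ and its Fourier transform never equals $1$. Applied to $k=u_*e^{-\alpha t}K$ and \eqref{diff}, it gives
\begin{equation}\label{wien}
|\dot z|_\alpha\le C(p+|{\cal R}|_\alpha).
\end{equation}

Put $\Omega=p+|\dot W|_\alpha<\infty$. By \eqref{sys} and the first equality in \eqref{diff},
\[
|\dot U|_\alpha+|d\dot z|_\alpha\le C\Omega.
\]
For $f$ of bounded variation on an interval $I\subset[0,\infty)$ with $|I|\le1$, integration by parts and \eqref{flat} give
\[
\Big|\int_If\,(dU'-u_*dt)\Big|\le C\gamma\big(\sup_I|f|+{\rm Var}_If\big).
\]
Apply this on successive unit intervals to $f=\dot z$ and to $f=e^{-\alpha t}|\dot z|$. Since $|z''|\le\gamma$, we obtain
\[
|{\cal R}|_\alpha\le C\gamma\Omega,\qquad|\dot W|_\alpha\le u_*|\dot z|_\alpha+C\gamma\Omega .
\]
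With \eqref{wien}, this yields $\Omega\le Cp+C\gamma\Omega$. The constants do not depend on $\gamma,\pi,n,p$. So for small $\gamma$ we have $\Omega\le Cp$ and $|{\cal R}|_\alpha\le C\gamma p$.

Finally, take the Laplace transform of \eqref{diff} at $s_0$. By \eqref{root} the terms with $\dot z$ cancel, leaving
\[
p\,|\hat g_0(s_0)|\le C|{\cal R}|_\alpha\le C\gamma p .
\]
This is impossible for small $\gamma$. Theorem \ref{th3} is proved.

\subsection{Finite ensembles}

Consider $N$ queues whose common environment is the empirical law $\mu^N_t$ of their states $X^1_t,\dots,X^N_t$. Simultaneous draws are conditionally independent. The initial full states are independent with law $\pi$, and $\mu_t$ is the solution started from $\pi$.

\begin{theorem}\label{th4}
Under the assumptions of Theorem \ref{th2},
\[
\sup_{t\ge0}E\|\mu^N_t-\mu_t\|\to0,\qquad N\to\infty,
\]
and so $\mu^N_t\to\mu^*$ in probability when $N,t\to\infty$ in any manner. For the interactions and initial laws of Theorem \ref{th3}, $E\mu^N_t(k=0)$ has no such double limit.
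\end{theorem}

{\em Proof of Theorem \ref{th4}}. First fix a horizon $t_1$ and assume only (A2)--(A3). Allow independent initial states with different laws, whose average is $\pi$. We claim that
\begin{equation}\label{fin}
\sup_{t\le t_1}E\|\mu_t^N-\mu_t\|\to0\quad\mbox{uniformly over $\pi$ in a tight family.}
\end{equation}
We use the usual coupling with independent copies \cite{Sz}. Run $N$ independent queues in the environment $(\mu_t)$ from the same initial states. Their empirical law has mean $\mu_t$; let $e(t)$ be its distance from $\mu_t$. Tightness and a variance bound on a finite net of test functions give $\sup_{t\le t_1}Ee(t)\to0$, uniformly in $\pi$.

Let $s_1\le s_2\le\dots$ be the epochs of all draws of the independent queues up to time $t_1$. Their mean number is at most $C(t_1)N$. Replacing one queue by an independent copy changes $e$ by at most $2/N$. Therefore
\[
e_N:=\frac1NE\sum_ne(s_n)\le C(t_1)\Big(\sup_{t\le t_1}Ee(t)+\frac2N\Big)\to0 .
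\]
Couple maximally the draws of each interacting queue and its independent partner until they first disagree. Let $Y_n$ be the fraction of pairs separated after the $n$th of these draws; it is kept constant after the last one. At the $n$th draw the two environments differ by at most $2Y_{n-1}+e(s_n)$. By (A3), the conditional mean of $Y_n-Y_{n-1}$ is at most $(Y_{n-1}+e(s_n))/N$. Thus $EY_{mN}\le\exp(m)e_N$, and by Markov's inequality
\[
EY_\infty\le\exp(m)e_N+C(t_1)/m
\]
for every integer $m\ge1$. This proves \eqref{fin}.

In particular $E\mu_t^N(k=0)\to\mu_t(k=0)$ for each $t$. A double limit would then force $\mu_t(k=0)$ to converge, which proves the last assertion.

Now assume the conditions of Theorem \ref{th2}, and let $\gamma>0$. By Lemma \ref{cyc}(a), the laws of the full states $Z_t^i$ are tight uniformly in $i,t,N$. By Markov's inequality there is a tight family $\cal K$, containing $\pi$, such that for each $t$ and $N$ their empirical law lies in $\cal K$ with probability at least $1-\gamma$. By Theorem \ref{th2}, there is $t_1$ such that every solution started in $\cal K$ stays within $\gamma$ of $\mu^*$ from time $t_1$ on.

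For $t\ge t_1$, condition on the full states at time $t-t_1$, and apply \eqref{fin} with their empirical law as the initial law. This gives
\[
\limsup_{N\to\infty}\ \sup_{t\ge t_1}E\|\mu_t^N-\mu_t\|\le4\gamma.
\]
For $t\le t_1$, use \eqref{fin} directly. Theorem \ref{th4} is proved.

\section*{Appendix 1}

{\em Proof of Lemma \ref{cyc}}. By (A1) and Chernoff's bound, $\mathbb P(\nu>n)$ decays exponentially. So does $\mathbb P(\tau>t)$, since it is at most $\mathbb P(\nu>n)+\mathbb P(A_n>t)$ with $n=\lfloor ct\rfloor$. Choose $\kappa$ with $\mathbb Ee^{4\kappa(\nu+\tau)}<\infty$, and require $(1+\epsilon)^4/(1-\epsilon)^2\le e^\kappa$.

A cycle uses $2\nu$ draws. The epoch of a draw, and whether it belongs to the current cycle, are determined by the earlier draws. Hence $P_s^\theta(\nu>n)\le(1+\epsilon)^{2n}\mathbb P(\nu>n)\to0$, and
\begin{equation}\label{dom}
4^{-\nu}\,\mathbb P\le P_s^\theta\le e^{\kappa\nu}\,\mathbb P .
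\end{equation}
Only the bounds on the conditional density of each draw were used. So \eqref{dom} also holds in a non-anticipating random environment, conditionally on the past.

(a) The two bounds on $\tau$ follow from \eqref{dom}. Each interarrival time is at least $\mathbb ET$ with conditional probability at least $c$. This bounds the mean number of arrivals in a unit interval.

Let $\nu_0$ be the number of draws before $\sigma$. If none of the first $n$ arrivals is a regeneration, the server has been busy until the last of them. Chernoff's bound therefore gives $\mathbb P(\nu_0>n\,|\,Z_0)\le C(Z_0)e^{-cn}$, with $C(\cdot)$ bounded on bounded sets. Given $Z_0$, in any environment,
\[
P(\nu_0>n)\le C(Z_0)(1+\epsilon)^ne^{-cn},\qquad P(\nu_0\le n,\ \sigma>t)\le(1+\epsilon)^n\,\mathbb P(\sigma>t).
\]
For small $\epsilon$, this gives uniform tightness of $\nu_0$ and $\sigma$. Before $\sigma$, the sum $|Z|$ of the coordinates is at most $|Z_0|+\nu_0+4\sigma$. During a cycle it is at most $\nu+4\tau$. Hence
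\[
P(|Z_t|>r,\ \sigma\le t)\le C\sum_{j\ge0}\mathbb E[e^{\kappa\nu};\ \tau>j,\ \nu+4\tau>r],
\]
which tends to zero as $r\to\infty$. This proves (a).

(b) For a Borel set $I\subset[0,\infty)$ define
\[
V(I)=\mathbb E\,e^{\kappa\nu}\Big(\big|I\cap[0,\tau]\big|+\sum_{i=0}^\nu\big(1_I(A_i)+1_I(S_1+\dots+S_i)\big)\Big).
\]
This measure has the required exponential moment. Let $\rho_i$ be the likelihood ratio of $P_s^\theta$ to $P_s^{\theta'}$ on the first $i\wedge2\nu$ draws. It is a martingale under $P_s^{\theta'}$. If the $i$th draw is made at time $s+b_i$, then by (A2)--(A3) the conditional variance of $\rho_i$ is at most
\[
2\epsilon^2\rho_{i-1}^2\|\theta_{s+b_i}-\theta'_{s+b_i}\|^2\,1(i\le2\nu).
\]
On $\{i\le2\nu\}$, the product of $\rho_{i-1}^2$ and the density of $P_s^{\theta'}$ with respect to $\mathbb P$ on the first $i-1$ draws is at most $e^{\kappa\nu}$. Summing the variances proves (b).

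(c) The function $b\mapsto f(X_b)1(b<\tau)$ jumps by at most $2$ at arrivals and departures, and is $2$-Lipschitz between them. Now apply \eqref{dom}.

(d) Fix $n\ge1$ with $(n+1)\mathbb ES\le n\mathbb ET$. Start the queue at a regeneration in the constant environment $\mu$, and consider the event
\[
{\cal A}=\{S_1,\dots,S_{n+1}\le\mathbb ES;\ \ T_2,\dots,T_{n+1}\ge\mathbb ET\}.
\]
Under $\mathbb P$ it has positive probability and is independent of $T_1$. On $\cal A$, Lindley's recursion shows that $A_{n+1}$ is a regeneration. It is thus the sum of at most $n+1$ cycle lengths, and exactly $2n+2$ draws precede it.

The function $e(t)=|e^{i\omega t}-1|$ is even and subadditive, and each draw has density at least $1/2$. Therefore
\[
\mathbb E[e(A_{n+1})^2;{\cal A}]\le4^{n+1}(n+1)^2E^\mu e(\tau)^2 .
\]
Since $\tau=T_1$ when $S_1\le T_1$, we also have, for $2\le i\le n+1$,
\[
\mathbb E[e(T_i)^2;{\cal A}]\le\mathbb E[e(T_1)^2;S_1\le T_1]\le4E^\mu e(\tau)^2.
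\]
Finally $e(T_1)\le e(A_{n+1})+\sum_{i=2}^{n+1}e(T_i)$. Hence $2\psi(\omega)\mathbb P({\cal A})\le CE^\mu e(\tau)^2$, which is (d). The lemma is proved.

\section*{Appendix 2}

The notations $|\cdot|_2$ and $\cal E$ are those of Step 3 in the proof of Theorem \ref{th2}.

\begin{lemma}\label{circ}
Let $a\in[a_0,a_1]$, and suppose that
\[
\psi_m:=\int\big(1-\cos(2\pi mb/a)\big)\Gamma(db)\ge c_0/m^2,\qquad m\in\mathbb Z\setminus\{0\}.
\]
Let $g\ge0$ be $a$-periodic, with $|g|_2\le C_0$ and ${\cal E}(g)\le r^2$, where $0<r\le a$. Subtract from $g^2$ its mean value, and let $\Psi$ be the primitive of the result with mean zero. Then
\[
\int_Ig^2dt\le Cr\quad\mbox{for all intervals with }|I|\le r,\qquad\mbox{and}\qquad|\Psi|_2\le Cr,
\]
where $C$ depends only on $a_0,a_1,c_0,C_0$.
\end{lemma}

{\em Proof}. For a periodic function $f$ with Fourier coefficients $\hat f_m$, Parseval's identity gives ${\cal E}(f)=2a\sum\psi_m|\hat f_m|^2$.

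The function $m\mapsto\sqrt{\psi_m}$ is even and subadditive. So if $m\ne m'$ and $\psi_m,\psi_{m'}\le s^2$, then $|m-m'|\ge\sqrt{c_0}/2s$. Put $N=\lfloor a/r\rfloor$ and $q_m=r^2+\psi_m$. Among any $2N$ consecutive integers, at most $C2^i$ satisfy $\psi_m\le4^ir^2$, for each $i\ge0$. Consequently
\[
\sup_n\sum_{|m-n|<N}\frac1{q_m}\le C\sum_{i\ge0}\frac{2^i}{4^ir^2}\le\frac C{r^2}.
\]

A multiple of a shifted Fej\'er kernel majorises $1_I$, has degree less than $N$, and has coefficients bounded by $Cr$. Also
\[
2|\hat g_m||\hat g_n|\le|\hat g_n|^2q_n/q_m+|\hat g_m|^2q_m/q_n.
\]
It follows that
\[
\int_Ig^2dt\le Cr\sum_{|m-n|<N}|\hat g_m||\hat g_n|\le\frac Cr\sum_nq_n|\hat g_n|^2\le\frac Cr\big(r^2|g|_2^2+{\cal E}(g)\big)\le Cr .
\]
This is the first assertion.

It implies that $f(t)=r^{-1}\int_{t-r}^tg(s)^2ds$ is bounded by $C$. The function $(\sqrt p-\sqrt q)^2$ is jointly convex in $(p,q)$, so ${\cal E}(\sqrt f)\le{\cal E}(g)$. Hence
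\[
{\cal E}(f)\le4\sup f\cdot{\cal E}(\sqrt f)\le Cr^2.
\]
Let $\Psi_r(t)=r^{-1}\int_{t-r}^t\Psi(s)\,ds$. It has mean zero, and its derivative is $f$ minus the mean of $f$. Therefore
\[
|\Psi_r|_2^2\le C\sum_{m\ne0}\frac{|\hat f_m|^2}{m^2}\le C{\cal E}(f)\le Cr^2 .
\]
By the first assertion, $|\Psi-\Psi_r|\le Cr$ everywhere. The lemma is proved.

\end{document}
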